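# Optimal Quickest Change Detection and Fault Identification for Unnormalized Multi-Stream Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the first-order optimal delay of multi-stream change detection and fault identification when the densities are known only up to normalizing constants, and no calibrated multiplier, sampler or training set is supplied. The delay is governed by an information number that we call the pooled divergence. One algorithm attains it for every identifiable model and every stream, at all relative rates of the false alarm and misidentification levels. Its two error guarantees are non-asymptotic and hold for every model. The matching lower bound extends, in a local minimax form, to procedures that evaluate the densities and their scores at any finite number of points. The pooled divergence vanishes for one stream, while two streams suffice for detection and three for identification. We characterize when it tends to the Kullback–Leibler divergence as streams are added. For many overlapping streams, we attain the minimax delay of a monitor that knows every normalizing constant.

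## I. Introduction

When one of several data streams changes its law, a monitor has to raise an alarm quickly and name the stream. If the densities are known, the CUSUM algorithm solves the first task [2], [3], and the min-CUSUM algorithm asymptotically solves both [5]. At false alarm rate $\alpha$, a change from $f_j$ to $g_j$ is found after about $|\log\alpha|/\mathrm{KL}(g_j\|f_j)$ steps.

Energy-based and score-based models do not provide likelihood ratios. For such models, Chen, Moushegian, Tarokh and Banerjee [1] proposed the min-SCUSUM algorithm, which accumulates differences of Hyvärinen scores. Its delay is about $|\log\alpha|/(\lambda_jD_F(g_j\|f_j))$, where $D_F$ is the Fisher divergence.

Two difficulties remain. First, the multiplier $\lambda_j$ is defined by an integral against $f_j$, so the guarantees still rest on an intractable constant. Second, the delay is not matched by a lower bound. The optimization problem posed in [1] is therefore unsolved for unnormalized models.

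We solve it to first order for monitors that are given only the model. Our starting point is that exchanging observations between streams changes the likelihood by a factor in which all normalizing constants cancel. The streams can thus act as controls for one another, even when their laws differ.

Our contributions are the following.

- We show that the optimal delay for a fault in stream $j$ is asymptotic to
$$\Delta_j=\max\left\{\frac{|\log\alpha|}{K_{j0}},\ \frac{|\log\beta|}{K_j}\right\},\tag{1}$$
where $\beta$ is the misidentification level and $K_{j0},K_j$ are pooled divergences (Theorem VI.1).
- We attain (1) with an algorithm whose parameters depend only on $\alpha$, $\beta$ and the number of streams. It controls worst-case misidentification without any lower bound on the size of the faults, whereas the bounds in [1], [5] depend on the drifts.
- We give a necessary and sufficient condition for the pooled divergences to approach the Kullback–Leibler divergence as streams are added (Theorem VII.1).
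- For overlapping streams whose number grows at any rate, we give a rule that is first-order minimax even among procedures that know the normalized densities (Theorem VII.2).

Section II states the problem, and Section III introduces the pooled divergence. Section IV describes the algorithm, Section V analyzes it, and Section VI establishes its optimality. Section VII treats many streams, and Section VIII gives examples. The longer proofs are in the appendices.

### A. Related Work

Change diagnosis with known densities was developed in [4], [5], [18]. Our window-limited rules follow [18]. The change of measure in our lower bound follows [17], and versions for composite pre-change classes appear in [19], [20]. The additional step here is a reduction from procedures that query an exact model to a composite problem.

For one unnormalized stream, the detectors of [6], [7] need a calibrated exponential moment. The detector of [8] needs an unbiased estimator of the log ratio of normalizing constants, and that of [9] needs samples from both laws. The e-values of [10] are always valid, and their power depends on the mixing of a Markov chain. Section VII-B uses an e-value of that kind, built with the serial method of [11] and with the other streams supplying the proposals.

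Densities with known ratios and an unknown common factor form the biased sampling model [12]. Our fitted classifiers are those of reverse logistic regression [13]. Conditioning on the pooled sample is the basis of the density ratio permutation tests of [14], which also contains a two-sample form of Lemma III.1(a). Combining matrix scaling with the van der Waerden bound is due to [15]. For identical pre-change laws, $K_{j0}$ reduces to Gutman's divergence [16]. These works do not address change diagnosis.

## II. Problem Formulation

There are $d$ streams, indexed by $\mathcal I=\{1,\dots,d\}$, with independent observations $X_{i,t}\in\mathbb R^m$. Unless stated otherwise, $d\ge2$. A *model* $M$ is a list of smooth, positive, integrable functions $\tilde f_i,\tilde g_i$. Their normalized versions are $f_i,g_i$.

Under $P_\infty$, stream $i$ always has density $f_i$. Under $P_{\nu,j}$, stream $j$ switches to $g_j$ after time $\nu\ge0$. We write $P_j=P_{0,j}$. For $h\in\{0\}\cup\mathcal I$, put
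$$p_{h,i}=g_i\ \text{ if } i=h,\qquad p_{h,i}=f_i\ \text{ otherwise}.$$

A procedure produces a stopping time $T$ and a diagnosis $D\in\mathcal I$, and may be randomized. For $\alpha,\beta\in(0,1)$, the constraints are
$$P_\infty(T>2/\alpha)\ge\tfrac12,\tag{2}$$
$$P_{\nu,j}(\nu<T<\infty,\ D\ne j)\le\beta\,P_\infty(T>\nu)\quad\text{for all }\nu,j.\tag{3}$$
Constraint (2) implies the requirement $\mathbb E_\infty T\ge1/\alpha$ of [1]. Unlike that requirement, it cannot be met by running forever on a rare event. A procedure is *valid* if it satisfies (2) and (3) for every model. Delay is measured by Lorden's criterion,
$$\mathcal J_j[T]=\sup_\nu\operatorname{ess\,sup}\mathbb E_{\nu,j}[T-\nu\mid\mathcal F_\nu,\,T>\nu],$$
where $\mathcal F_\nu$ is the history up to time $\nu$.

We consider three kinds of access to the model.

1. A **ratio procedure** depends on the model only through the differences between its score functions $\nabla\log f_i,\nabla\log g_i$, $i\in\mathcal I$. It knows these differences everywhere and has unlimited computing power.
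2. A **passive procedure** sees all the functions $\tilde f_i,\tilde g_i$ and all their derivatives, but only at the observed points.
3. A **black-box procedure** may evaluate these functions and derivatives at adaptively chosen points. The number of evaluations up to time $t$ is bounded by an arbitrary finite function of $(t,\alpha,\beta,d,m)$.

Let $\mathcal W$ be the set of functions $e^v$, where $v$ is smooth and $v$ and each of its derivatives are bounded. Put $p^w=pw/\int pw$, and let $M^w$ be the model $(w\tilde f_i,w\tilde g_i)_{i\in\mathcal I}$. A ratio procedure is the same for $M$ and $M^w$.

A black-box procedure could be tailored to one model, which it recognizes by exhaustive evaluation. We therefore judge it by the local worst-case delay
$$\bar{\mathcal J}_j[T]=\lim_{\tau\downarrow0}\ \sup\{\mathcal J_j[T]\text{ in }M^w:\ w\in\mathcal W,\ M^w\text{ is }\tau\text{-close to }M\}.$$
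Here $\tau$-close means that corresponding laws are within Prokhorov distance $\tau$. Clearly $\bar{\mathcal J}_j\ge\mathcal J_j$.

**Assumption II.1.** The divergences $\mathrm{KL}_i=\mathrm{KL}(g_i\|f_i)$ and $\mathrm{KL}(f_i\|g_i)$ are positive and finite.

This assumption is in force in all statements about delays and divergences. The error guarantees of Section V do not use it.

## III. Balanced Classifiers and the Pooled Divergence

### A. Balanced Classifiers

For $c\in\mathbb R^d$, define a rule for guessing which stream produced $x$:
$$q_{h,c}(i\mid x)=\frac{e^{c_i}p_{h,i}(x)}{\sum_l e^{c_l}p_{h,l}(x)}.$$
Using unnormalized densities only shifts $c$, and a common factor $w$ cancels. Let $\mu$ be a measure of mass $d$. We call $q_{h,c}$ *balanced* for $\mu$ if $\int q_{h,c}(i\mid x)\,d\mu=1$ for all $i$.

**Lemma III.1.**

(a) For each $h$ there is exactly one balanced classifier $q_h^\mu$.

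(b) If $\mu_n\to\mu$ weakly, then $\log q_h^{\mu_n}-\log q_h^\mu\to0$ uniformly in $(i,x)$.

*Proof.* On the hyperplane $\sum_ic_i=0$, let
$$\phi(c)=\int\log\sum_ie^{c_i}q_{h,0}(i\mid x)\,d\mu(x).$$
The integrand is bounded and continuous in $x$, and strictly convex in $c$. The critical points of $\phi$ give exactly the balanced classifiers. For $c\neq0$, dominated convergence gives $\phi(sc)/s\to d\max_ic_i>0$ as $s\to\infty$. Hence $\phi$ has a unique minimizer, which proves (a).

In (b), the convex functions $\phi_n$ converge pointwise, hence locally uniformly, so their minimizers converge. Finally, $|\log q_{h,c}-\log q_{h,c'}|\le2\|c-c'\|_\infty$. ∎

### B. The Pooled Divergence

**Definition III.2.** For $j\in\mathcal I$ and $k\in\{0\}\cup\mathcal I$ with $k\ne j$, let
$$K_{jk}=\inf_{w\in\mathcal W}\sum_{i=1}^d\mathrm{KL}(p_{j,i}\,\|\,p_{k,i}^w),\qquad K_j=\min_{k\ne j}K_{jk}.\tag{4}$$
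The minimum includes $k=0$. Taking $w=1$ gives $K_j\le K_{j0}\le\mathrm{KL}_j$.

**Lemma III.3.** Let $S=\sum_ip_{j,i}$. Then
$$K_{jk}=\sum_i\int p_{j,i}(x)\log\frac{q_j^S(i\mid x)}{q_k^S(i\mid x)}\,dx.\tag{5}$$
Moreover, $K_{jk}=0$ if and only if the $d$ ratios $p_{j,i}/p_{k,i}$ are constant multiples of one function.

*Proof.* For $w=e^v$, the sum in (4) equals
$$F(v)=\sum_i\mathrm{KL}(p_{j,i}\|p_{k,i})-\int vS+\sum_i\log\int e^vp_{k,i}.$$
By mollification, the infimum is unchanged if $v$ ranges over all bounded measurable functions.

Write $q_k^S=q_{k,c}$ and $v_*=\log(S/\sum_le^{c_l}p_{k,l})$. The log-sum inequality and Assumption II.1 give $v_*\in L^1(S)$. The functions
$$u_i=S\,q_k^S(i\mid\cdot)=e^{c_i+v_*}p_{k,i}$$
are probability densities with sum $S$. Since $q_j^S(i\mid\cdot)=p_{j,i}/S$, the right side of (5) is $\sum_i\mathrm{KL}(p_{j,i}\|u_i)=F(v_*)$.

For bounded $v$ and $w=e^v$,
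$$F(v)-F(v_*)=\sum_i\mathrm{KL}(u_i\|p_{k,i}^w)\ge0.$$
Along the truncations of $v_*$, $F$ tends to $F(v_*)$ by dominated convergence. This proves (5).

If $K_{jk}=0$, then $p_{j,i}=u_i$, so the ratios are multiples of $e^{v_*}$. Conversely, proportional ratios make the two families of classifiers coincide, and then (5) vanishes. ∎

We call a model *identifiable* if there is no pair $h\ne k$ whose ratios $p_{h,i}/p_{k,i}$ are multiples of one function. A stream unaffected under both hypotheses has ratio $1$. This gives the following.

**Corollary III.4.** If $d=1$, then $K_{10}=0$. If $d=2$, then $K_{j0}>0$, and the model is identifiable unless $g_1/f_1\propto f_2/g_2$. If $d\ge3$, the model is always identifiable.

## IV. The Pooled CUSUM Stopping and Diagnosis Algorithm

Set
$$L=\Big\lceil2\log\frac d{\alpha\beta}\Big\rceil+8,\qquad \ell=\lceil\sqrt L\rceil,\qquad a=\log\frac{4dL}\alpha,\qquad b=\log\frac{4dL^2}\beta,$$
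$$\gamma=\log\frac{(\ell!)^d\,d^{d\ell}}{(d\ell)!}.$$
Since $e^{-\gamma}$ is the largest probability of a distribution with at most $(d\ell+1)^d$ atoms, $\gamma\le d\log(d\ell+1)$.

Divide time into blocks of length $\ell$. The *pool* of a block is the unordered collection of its $d\ell$ observations, which are almost surely distinct. The *labeling* $\sigma$ sends each of them to its stream. Let $\hat q_h$ be the classifier balanced for the measure with mass $1/\ell$ at each point of the pool. Define
$$Q_h(\sigma)=\prod_x\hat q_h(\sigma(x)\mid x),\qquad Y_{hk}=\log\frac{Q_h(\sigma)}{Q_k(\sigma)}-\gamma,$$
$$B_{hk}=-\sum_x\log\sum_i\sqrt{\hat q_h(i\mid x)\,\hat q_k(i\mid x)},$$
where $x$ runs over the pool.

A block is *informative* if $B_{hk}\ge\frac32\gamma+1$ for all $h\ne k$. This property depends on the pool alone. Discard the other blocks and number the informative ones $1,2,\dots$. For $s\le r$, let
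$$W_j(s,r)=\min_{k\in\mathcal I\setminus\{j\}}\ \min_{s\le u\le r}\left[\sum_{v=s}^{u-1}Y_{j0}^{(v)}+\sum_{v=u+1}^{r}Y_{jk}^{(v)}\right].$$
This compares a fault in stream $j$ with a fault in stream $k$ that begins in block $u$.

Stream $j$ *signals* at the end of block $r$ if, for some $s\ge1$ with $r-L<s\le r$,
$$\sum_{v=s}^rY_{j0}^{(v)}\ge a\qquad\text{and}\qquad W_j(s,r)\ge b.\tag{6}$$
The pooled CUSUM algorithm stops at the time $T^*$ of the first signal and names a signaling stream.

*Remark:* Each block requires $d+1$ convex minimizations in $d-1$ variables, whatever the dimension $m$. The algorithm belongs to all three classes of Section II. If only scores are stored, the log ratios it needs are line integrals of score differences from a fixed base point.

*Remark:* Discarding blocks is what makes (3) hold for every model. The algorithm risks a wrong alarm only on pools that could also expose the true fault.

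## V. Analysis of the Pooled CUSUM Algorithm

### A. Consistency

**Lemma V.1.** Suppose stream $i$ has density $p_{h,i}$ throughout a block, for each $i$. Then, for $k\ne h$,
$$\mathbb E[e^{Y_{kh}}\mid\text{pool}]\le1.\tag{7}$$
If the block is informative, then also
$$\mathbb E[e^{-Y_{hk}/2}\mid\text{pool}]\le e^{-1}.\tag{8}$$

*Proof.* Given the pool, the labeling uses each label $\ell$ times and has probability proportional to $\prod_xp_{h,\sigma(x)}(x)$. On such labelings this product is proportional to $Q_h(\sigma)$. The conditional law is therefore $Q_h/Z$, where $Z$ is the sum of $Q_h$ over these labelings.

Form the $d\ell\times d\ell$ matrix with one row for each $x$ and $\ell$ copies of each column $\hat q_h(i\mid x)/\ell$. It is doubly stochastic because $\hat q_h$ is balanced. Its permanent is $(\ell!)^d\ell^{-d\ell}Z$.

The Egorychev–Falikman theorem [21] states that an $n\times n$ doubly stochastic matrix has permanent at least $n!/n^n$. Thus $Z\ge e^{-\gamma}$, and the conditional law is at most $e^\gamma Q_h$.

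Summing now over all maps from the pool to $\mathcal I$, the left side of (7) is at most $\sum_\sigma Q_k(\sigma)=1$. The left side of (8) is at most
$$e^{3\gamma/2}\sum_\sigma\sqrt{Q_h(\sigma)Q_k(\sigma)}=e^{3\gamma/2-B_{hk}}\le e^{-1}.\qquad∎$$

**Lemma V.2.** Let the model be identifiable. Under $P_j$, as $\ell\to\infty$, the first block almost surely satisfies $Y_{jk}/\ell\to K_{jk}$ for $k\ne j$, and $\liminf B_{hk}/\ell>0$ for all $h\ne k$.

*Proof.* The measure on the pool converges weakly to $S$ almost surely. By Lemma III.1(b), replacing each $\hat q_h$ by $q_h^S$ changes $Y_{jk}$ and $B_{hk}$ by $o(\ell)$. The strong law and (5) give the first claim. They also give
$$B_{hk}/\ell\to-\int S\log\sum_i\sqrt{q_h^S(i\mid\cdot)\,q_k^S(i\mid\cdot)}.$$
This limit is positive because identifiability implies $q_h^S\ne q_k^S$. ∎

### B. False Alarm Analysis

**Theorem V.3.** For every model and every $t\ge0$, $P_\infty(T^*\le t)\le\alpha t/4$. In particular, (2) holds.

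*Proof.* Condition on all the pools. The informative blocks are then fixed and their labelings are independent. By (7) and Markov's inequality, the first condition in (6) has probability at most $e^{-a}$ for each $(j,s,r)$. At most $dLt$ such triples are examined by time $t$. ∎

### C. Delay Analysis

**Theorem V.4.** For every identifiable model and every $j$,
$$\bar{\mathcal J}_j[T^*]\le(1+o(1))\Delta_j\qquad\text{as }\min(\alpha,\beta)\to0.$$

*Proof.* Since $\Delta_j\asymp L$, we have $\ell\to\infty$, $\ell=o(\Delta_j)$, and
$$a\le K_{j0}\Delta_j+o(\Delta_j),\qquad b\le K_j\Delta_j+o(\Delta_j).\tag{9}$$
Fix $\delta\in(0,1)$. Let $O_\ell$ be the set of blocks with $B_{hk}>\frac32\gamma+1$ for all $h\neq k$, and $Y_{jk}>(1-\delta)\ell K_{jk}$ for all $k\ne j$. This set is open by Lemma III.1(b), and $P_j(O_\ell)\to1$ by Lemma V.2.

The statistics are the same in $M$ and $M^w$. By the portmanteau theorem, for each $\ell$ there is $\tau>0$ such that $O_\ell$ has post-change probability at least $P_j(O_\ell)-1/\ell$ in every $\tau$-close $M^w$. The estimates below are uniform over these models.

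For a post-change block, let $Y'_{jk}=Y_{jk}$ if the block is informative and $Y'_{jk}=0$ otherwise. Put
$$\xi=\sum_{k\ne j}\big((1-\delta)\ell K_{jk}-Y'_{jk}\big)^+.$$
By (8), $\mathbb Ee^{-Y'_{jk}/2}\le1$, so $\mathbb E\xi^2=O(\ell^2)$. As $\xi=0$ on $O_\ell$, the Cauchy–Schwarz inequality gives $\mathbb E\xi=o(\ell)$.

Take $n=\lceil\Delta_j/((1-\delta)^2\ell)\rceil$ consecutive post-change blocks. Eventually $n\le L$. The sum $\Xi$ of their values of $\xi$ has mean $o(\Delta_j)$. On the window formed by the informative blocks among them, the two statistics in (6) are at least
$$\frac{K_{j0}\Delta_j}{1-\delta}-\Xi\qquad\text{and}\qquad\frac{K_j\Delta_j}{1-\delta}-\ell K_j-\Xi.$$
By (9), with probability $1-o(1)$ this window is nonempty and stream $j$ signals.

Successive groups of $n$ complete blocks after $\nu$ are independent of one another and of $\mathcal F_\nu$. The delay is therefore at most $\ell+n\ell/(1-o(1))$. Let $\delta\downarrow0$. ∎

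### D. Probability of False Isolation

**Theorem V.5.** For every model and all $\alpha,\beta\in(0,1)$, the pooled CUSUM algorithm satisfies (3).

The proof is in Appendix A.

## VI. Optimality of the Pooled CUSUM Algorithm

**Theorem VI.1.** Let $M$ be identifiable and $j\in\mathcal I$. As $\min(\alpha,\beta)\to0$,
$$\inf_{\text{ratio}}\mathcal J_j[T]\ \sim\ \inf_{\text{passive}}\mathcal J_j[T]\ \sim\ \inf_{\text{black-box}}\bar{\mathcal J}_j[T]\ \sim\ \Delta_j,$$
where each infimum is over the valid procedures of the class. The pooled CUSUM algorithm attains all three to first order, for every such $M$ and $j$. For ratio procedures, the result also holds with (2) replaced by $\mathbb E_\infty T\ge1/\alpha$.

Section V gives the upper bounds, and Appendix B proves the lower bounds. The error term in the lower bound does not depend on the number of evaluations allowed.

*Remark:* The lower bound proof works with $K_{jk}$ replaced by any larger number. Hence no valid procedure in these classes has delay $O(|\log\alpha|)$ for a single stream. By Corollary III.4, a second stream restores logarithmic detection, and a third guarantees logarithmic identification.

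*Remark:* The theorem concerns procedures that have only the model. Training data, mixing bounds or the exact multipliers of [1] are additional information and can shorten the delay. Such information matters most when the streams barely overlap, since the pooled divergence is then small.

## VII. Many Streams

We now fix an infinite sequence of pairs $(f_i,g_i)$ and monitor the first $d$ streams.

### A. The Limit of the Pooled Divergence

**Theorem VII.1.** Suppose that
$$\sum_{i=1}^\infty\operatorname{Var}_{f_i}(v)=\infty\quad\text{for every bounded measurable }v\text{ that is not a.e. constant}.\tag{10}$$
Then $K_{j0}$ and $K_j$ tend to $\mathrm{KL}_j$ as $d\to\infty$, for every $j$. If instead the sum is finite for some such $v$, then $\sup_dK_{j0}<\mathrm{KL}_j$ whenever $\int vg_j\ne\int vf_j$.

The proof is in Appendix C. Condition (10) holds, for example, if a subsequence of $(f_i)$ converges in $L^1$ to a positive density. No two streams need have the same law.

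### B. A Rule for a Growing Number of Streams

The penalty $\gamma$ grows with $d$, so for large $d$ we use a different statistic. Assign to each stream $j$ two disjoint lists of $c$ other streams, where $c\to\infty$ arbitrarily slowly as $d\to\infty$. At time $t$, do the following for each list $(i_1,\dots,i_c)$.

1. Draw $U$ uniformly from $\{0,\dots,c\}$ and set $Z_U=X_{j,t}$.
2. Build $Z_0,\dots,Z_c$ by moving outward from $U$ in both directions. To cross between positions $l-1$ and $l$ from the current point $x$, propose $y=X_{i_l,t}$. Accept it with probability
$$\min\left\{1,\frac{\tilde f_j(y)\,\tilde f_{i_l}(x)}{\tilde f_j(x)\,\tilde f_{i_l}(y)}\right\},$$
and otherwise keep $x$.
3. With $\rho=g_j/f_j$ and $\bar\rho=(c+1)^{-1}\sum_l\rho(Z_l)$, compute $\rho(X_{j,t})/\bar\rho$. The normalizing constants cancel in this quotient.

Let $V_{j,t}$ be the logarithm of the smaller of the two quotients. Put
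$$\Gamma=\log\frac d{\min(\alpha,\beta)},\qquad L'=\lceil\Gamma^2\rceil.$$
Let $T^\circ$ be the first $t$ at which $\sum_{u=s}^tV_{j,u}\ge\Gamma+\log(4L'^2)$ for some $j$ and some $s\ge1$ with $t-L'<s\le t$. The diagnosis is such a $j$.

**Theorem VII.2.** Suppose that:

- $\chi(\eta)=\sup_{i,j}\int_{\{f_i<\eta f_j\}}f_j\to0$ as $\eta\downarrow0$;
- the variables $\log(g_j/f_j)$ under $g_j$ are uniformly integrable, and $\inf_j\mathrm{KL}_j>0$.

Let $d\to\infty$ and $\beta\to0$, with $\alpha$ arbitrary. Then $T^\circ$ satisfies (2), satisfies (3) for all large $d$, and
$$\max_{j\le d}\ \mathrm{KL}_j\,\mathcal J_j[T^\circ]\le(1+o(1))\Gamma.$$
Every procedure satisfying (2) and (3) for this model has $\max_j\mathrm{KL}_j\,\mathcal J_j[T]\ge(1-o(1))\Gamma$, even if it knows the normalized densities.

The proof is in Appendix C. The rule uses $O(cd)$ evaluations per time step.

## VIII. Examples

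### A. A Common Pre-Change Law

Suppose $f_i=f$ for all $i$, as in the video experiment of [1]. Then $q_0^S=1/d$. With $\bar f=(g_j+(d-1)f)/d$, formula (5) gives
$$K_{j0}=\mathrm{KL}_j-d\,\mathrm{KL}(\bar f\|f)\ge\mathrm{KL}_j-\frac{\chi^2(g_j\|f)}d,$$
where $\chi^2$ is the chi-squared divergence. Dropping stream $k$ from the sum in (4) gives
$$K_j\ge\mathrm{KL}_j-\frac{\chi^2(g_j\|f)}{d-1}.$$

### B. Comparison with min-SCUSUM

Let $f_i=\mathcal N(0,\Sigma)$ and $g_i=\mathcal N(\mu,\Sigma)$, where $\Sigma=\operatorname{diag}(1,\kappa)$, $\mu\propto(1,\kappa)^\top$ and $\mu^\top\Sigma^{-1}\mu=1$. The Hyvärinen score difference is $\mu^\top\Sigma^{-2}(x-\mu/2)$. The drift of the exactly calibrated min-SCUSUM algorithm is therefore
$$\lambda D_F=\frac{(\mu^\top\Sigma^{-2}\mu)^2}{2\mu^\top\Sigma^{-3}\mu}=\frac{2\kappa}{(1+\kappa)^2}.$$
By (5), the pooled divergences do not depend on $\kappa$. So for each $d\ge3$ the pooled CUSUM algorithm can be faster by an arbitrarily large factor.

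For $d=20$ we have $K_j\ge\frac12-\frac{e-1}{19}>0.40$. At $\kappa=100$, $\lambda D_F<0.02$, a factor of more than twenty in first-order delay. At $\kappa=1$, the calibrated algorithm has drift $0.5$ and is the faster of the two.

## Appendix A. Proof of the False Isolation Bound

The next lemma controls the effect of conditioning on no false alarm. Its induction is the one used for the Lovász local lemma.

**Lemma A.1.** Consider a finite or infinite sequence of independent random elements. Let $F_r\subseteq A_r$ be events determined by the elements with indices in $(r-L,r]$, and let $N$ be the first $r$ for which $A_r$ occurs. Suppose $4L\epsilon\le1$ and:

- $P(A_r)\le\epsilon$ for $r\le r_0$;
- $P(F_r)\le\epsilon$ for $r>r_0$;
- $P(A_r)\ge\frac12$ for $r>r_0+L$.

Then $\sum_{r>r_0}P(N=r,\,F_r)\le4L\epsilon\,P(N>r_0)$.

*Proof.* Let $s_r=P(N>r)$, with $s_r=1$ for $r\le0$. For $r\le r_0$, independence gives $s_{r-1}-s_r\le\epsilon s_{r-L}$. Since $(1-2\epsilon)^L\ge\frac12$, induction gives $s_r\ge(1-2\epsilon)s_{r-1}$ for $r\le r_0$. Hence $s_{r_0-L}\le2s_{r_0}$.

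The events $A_{r_0+1+nL}$, $n\ge1$, are independent of one another and of $\{N>r_0\}$. Thus $s_{r_0+1+nL}\le2^{-n}s_{r_0}$. Consequently,
$$\sum_{r>r_0}P(N=r,F_r)\le\epsilon\sum_{r>r_0}s_{r-L}\le\epsilon\,[2(L-1)+1+2L]\,s_{r_0}.\qquad∎$$

*Proof of Theorem V.5.* Work under $P_{\nu,k}$ and condition on all the pools. Let $r_0$ be the number of informative blocks that end by time $\nu$. Blocks $1,\dots,r_0$ are pre-change, and blocks from $r_0+2$ on are post-change.

Let $A_r$ be the event that some stream signals at $r$, and $F_r$ the event that some $j\ne k$ does. Then $\{T^*>\nu\}=\{N>r_0\}$. Put $\epsilon=dLe^{-b}=\beta/(4L)$.

For $r\le r_0$, take $u=r$ in $W_j(s,r)$. For $r>r_0$ and $j\ne k$, take the true $k$ and $u=\max(s,r_0+1)$. In either case, (7) applies to every term of the selected sum, so $P(W_j(s,r)\ge b)\le e^{-b}$. A union bound gives the first two hypotheses of Lemma A.1.

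For $r>r_0+L$, the last $L$ informative blocks are all post-change. By (8), the probability that stream $k$ fails (6) on this window is at most
$$e^{a/2-L}+dL\,e^{b/2-L+1}\le8L^2\Big(\frac d{\alpha\beta}\Big)^{3/2}e^{-L}\le8L^2e^{-L/4-6}<\tfrac12.$$
Apply Lemma A.1 and average over the pools. ∎

## Appendix B. Proof of the Main Theorem

We first show that evaluations cannot reveal a common factor hidden in a fine random pattern.

**Lemma B.1.** Fix a black-box procedure, a model $M$, $w\in\mathcal W$, a horizon $t_0$, and $\epsilon,\tau>0$. There are a randomized rule $(T',D')$, depending only on the observations, and random functions $\omega_1,\omega_w\in\mathcal W$ with the following properties.

(i) $M^{\omega_1}$ is always $\tau$-close to $M$.

(ii) Let $z\in\{1,w\}$, and fix any change time and stream, or no change. The joint laws of the observations and decisions up to $t_0$ in the following two experiments are within $\epsilon$ in total variation:

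- run $(T',D')$ on data from $M^z$;
- draw $\omega_z$, and run the procedure with model and data from $M^{\omega_z}$.

For a passive procedure, the same holds with $\omega_1=1$.

*Proof.* **Construction.** Scale $w$ so that $w\le1$. Partition $\mathbb R^m$ into cubes $C$ of side $\eta$ and center $x_C$. Let $\varphi_C$ be translates of one smooth bump with values in $[0,1]$, supported inside $C$ and equal to $1$ on an open *core* of relative volume $1-\eta$.

Fix $\theta\in(0,1]$. Draw independent Bernoulli variables $\xi_C$ with means $\theta z(x_C)$, and put
$$\omega_z=\eta+(1-\eta)\sum_C\xi_C\varphi_C.$$
For every integrable $G$,
$$\int G\omega_z\to\theta\int Gz\quad\text{in probability as }\eta\to0.\tag{11}$$
Indeed, the mean converges, and the variance is at most $\|G\|_1\sup_C\int_C|G|$, which tends to $0$.

**The observations.** Let $x_1,\dots,x_n$, with $n=dt_0$, be the observations, and let $p_1,\dots,p_n$ be their densities in $M$ under the given scenario. Let $P$ be the joint law of $\xi$ and the observations in the second experiment.

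Define another law $P'$ as follows. Draw the $x_l$ independently from $p_l^z$, draw $\xi$ independently of them, and then reset $\xi_C=1$ on the cubes containing an observation. With $P'$-probability tending to one, the observations lie in distinct cores. On that event,
$$\frac{dP}{dP'}=\prod_{l=1}^n\frac{\theta\,z(x_{C_l})\int p_lz}{z(x_l)\int p_l\,\omega_z},$$
where $C_l$ contains $x_l$. Resetting $n$ cubes does not affect (11), and $z$ is uniformly continuous and bounded below. So this ratio tends to $1$ in $P'$-probability, and $\|P-P'\|_{TV}\to0$.

**The evaluations.** The rule $(T',D')$ simulates the procedure. It answers each query as if $\xi_C=1$ on the cubes containing an observation seen so far, and $\xi_C=0$ elsewhere. This rule does not depend on $z$.

Under $P'$, an answer is wrong only if its cube was selected before the reset or contains a later observation. If at most $n_q$ queries are made by time $t_0$, this has probability at most $n_q\theta+o(1)$. Choose $\theta$ with $n_q\theta<\epsilon/2$, and then take $\eta$ small. Only finitely many scenarios differ before $t_0$, so (ii) follows.

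By (11), $M^{\omega_1}$ is $\tau$-close to $M$ with probability tending to one. Conditioning on this event gives (i), at a further cost $o(1)$ in total variation.

**Passive procedures.** Let $(T',D')$ be the procedure run with the model $M$, put $\omega_1=1$, and construct $\omega_w$ with $\theta=1$. On selected cores $\omega_w\equiv1$, so all values and derivatives there agree with those of $M$. The bound on $\|P-P'\|_{TV}$ then gives (ii). ∎

*Proof of the lower bounds in Theorem VI.1.* Suppose that for some $\delta\in(0,1)$, along a sequence of levels, a valid procedure has delay less than $(1-\delta)^3\Delta_j$. Pass to a subsequence on which one of the following holds:

1. $\Delta_j=|\log\beta|/K_{jk}$ for a fixed $k\neq j$, so that $\beta\to0$;
2. $\Delta_j=|\log\alpha|/K_{j0}$, so that $\alpha\to0$. In this case put $k=0$.

Let $n=\lceil(1-\delta)^2\Delta_j\rceil$. Choose $w\in\mathcal W$ with
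$$\sum_i\mathrm{KL}(p_{j,i}\|p^w_{k,i})<\frac{K_{jk}}{1-\delta}.\tag{12}$$
Put $t_0=\lceil2/\alpha\rceil+n$, $R=(\sup w/\inf w)^{dt_0}$ and $\epsilon=\alpha\beta/R$. Write $P^w$ for probabilities in $M^w$.

For a ratio procedure, let $(T',D')$ be the procedure itself. Otherwise take it from Lemma B.1. In the black-box case, choose $\tau$ so that the delay is at most $(1-\delta)n$ in all the $\tau$-close models.

Up to time $t_0$, the rule $(T',D')$ has the following properties in both $M$ and $M^w$. Its probability of a false alarm by time $2/\alpha$ is at most $\frac12+\epsilon$. Its probability of a wrong diagnosis after the change is at most $\beta+\epsilon$.

Let $0\le\zeta\le R$ be a function of the observations up to time $\nu\le t_0-n$. Markov's inequality, applied in each model $M^{\omega_1}$ and then averaged, gives
$$\mathbb E_{\nu,j}[\zeta;\,T'>\nu+n]\le(1-\delta)\,\mathbb E_{\nu,j}[\zeta;\,T'>\nu]+2\alpha\beta.\tag{13}$$

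**Case 1.** By (13) with $\nu=0$,
$$P_j(T'\le n,\,D'=j)\ge\delta-o(1).$$
If $k\ne0$, put $\tilde P_t=P^w_{0,k}$. If $k=0$, fix a stream $i\ne j$ and put $\tilde P_t=P^w_{t-1,i}$. In both cases $\tilde P_t(T'=t,D'=j)\le2\beta$.

Let $\Lambda_t$ be the log-likelihood ratio of $P_j$ to $\tilde P_t$ up to time $t$. Under $P_j$ it is a random walk whose drift is the left side of (12), plus the term $\log(f_i^w/g_i^w)(X_{i,t})$ when $k=0$. That term is integrable, so its maximum over $t\le n$ is $o(n)$ almost surely.

By the strong law, $\max_{t\le n}\Lambda_t\le(1-\delta)|\log\beta|$ with probability tending to one. A change of measure gives
$$\delta-o(1)\le\beta^{-(1-\delta)}\sum_{t\le n}\tilde P_t(T'=t,D'=j)\le2n\beta^\delta.\tag{14}$$
The right side tends to $0$, a contradiction.

**Case 2.** Eventually $P_\infty^w(T'>2/\alpha)\ge\frac13$, and $(0,2/\alpha]$ contains at least $1/(\alpha n)$ disjoint intervals of length $n$. Hence there is $\nu$ with
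$$P_\infty^w(T'>\nu)\ge\tfrac13,\qquad P_\infty^w(\nu<T'\le\nu+n)\le\alpha n.$$
Let $\zeta$ be the likelihood ratio of $P^w_\infty$ to $P_\infty$ up to time $\nu$, so that $\zeta\le R$. Put $d\hat P=\zeta\,dP_{\nu,j}$. By (13),
$$\hat P(\nu<T'\le\nu+n)\ge\delta/3-o(1).$$
The laws $\hat P$ and $P_\infty^w$ agree up to time $\nu$. By (12), their log-likelihood ratio over the next $n$ steps is at most $(1-\delta)|\log\alpha|$ with $\hat P$-probability tending to one. Thus $\delta/3-o(1)\le n\alpha^\delta\to0$, again a contradiction.

**The mean constraint.** Suppose a ratio procedure satisfies only $\mathbb E^w_\infty T\ge1/\alpha$. Then some multiple $\nu$ of $n$ has $P^w_\infty(T>\nu)>0$ and
$$P^w_\infty(T\le\nu+n\mid T>\nu)\le2\alpha n,$$
since otherwise $\mathbb E^w_\infty T\le1/(2\alpha)$. For ratio procedures, (13) holds for all $\nu$ and all bounded $\zeta\geq0$ with no error term. Repeating Case 2 conditionally on $\{T>\nu\}$ gives $\delta-o(1)\le2n\alpha^\delta$, the same contradiction. ∎

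## Appendix C. Proofs for Many Streams

*Proof of Theorem VII.1.* **Necessity.** Suppose $V=\sum_i\operatorname{Var}_{f_i}(v)<\infty$. Take $w=e^{sv}$ with $2|s|\,\|v\|_\infty\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$K_{j0}\le\mathrm{KL}_j-s\int v\,(g_j-f_j)+s^2V$$
for every $d$. A small $s$ of the appropriate sign proves the second assertion.

**Sufficiency.** Assume (10), and suppose $K_{jk_d}<\kappa_0<\mathrm{KL}_j$ along a sequence of values of $d$. We may take $k_d$ constant or tending to infinity. Let $I_0$ consist of all indices except $j$ and, in the constant case, $k_d$.

Put $\psi(y)=e^y-1-y$. By (4), there are bounded functions $v_d$ with the following property. With $c_{i,d}=\log\int e^{v_d}f_i$, every finite $I_1\subset I_0$ satisfies, for all large $d$,
$$\int g_j\,\psi\Big(v_d-c_{j,d}+\log\frac{f_j}{g_j}\Big)+\sum_{i\in I_1}\int f_i\,\psi(v_d-c_{i,d})\le\kappa_0.\tag{15}$$
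Fix $i_0\in I_0$, and add a constant to $v_d$ so that $c_{i_0,d}=0$. Since $|y|\le1+\psi(y)$, the sequence $v_d$ is bounded in $L^1(f_{i_0})$. It is therefore tight under every fixed density, and (15) shows that each sequence $c_{i,d}$ appearing there is bounded. Pass to a subsequence along which each has a limit $c_i$.

Komlós's theorem [22] states that an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere to a finite limit. Call this limit $v$. By convexity and Fatou's lemma, (15) holds with $v$, $c_i$ and $I_1=I_0$.

Since $\min(y^2,4)\le4\psi(y)$, it follows that $\sum_i\operatorname{Var}_{f_i}(\tanh v)<\infty$. By (10), $v$ is constant. The first integral in (15) then equals $\psi(v-c_j)+\mathrm{KL}_j>\kappa_0$, a contradiction. ∎

**Lemma C.1.** If stream $j$ is unaffected at time $t$ and at most one other stream is affected, then $\mathbb Ee^{V_{j,t}}\le1$. Under the hypotheses of Theorem VII.2,
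$$\sup_j\ \mathbb E_j\big(\log\rho(X_{j,t})-V_{j,t}\big)^+\to0\qquad\text{as }c\to\infty.$$

*Proof.* Consider a list of unaffected streams. Write $f=f_j$ and $u=f_{i_l}/f$. Started from $f$, accepted moves across edge $l$ have joint density
$$f(x)f(y)\min(u(x),u(y)).$$
This is symmetric, so the transition kernel $\Pi_l$ is reversible for $f$.

If $X_{j,t}\sim f$, the path $Z$ therefore has the same stationary law for every value of $U$. Hence $U$ is uniform given the path, and $\mathbb E[\rho(Z_U)/\bar\rho]=1$. At least one of the two lists is unaffected, which proves the first claim.

If $X_{j,t}\sim g_j$, the path has density $\bar\rho$ relative to the stationary law. It thus suffices to show that $\mathbb E[\bar\rho\log^+\bar\rho]\to0$ uniformly under the stationary law. By convexity, $\bar\rho\log^+\bar\rho$ is at most the average of $\rho\log^+\rho$ along the path, so it is uniformly integrable. It remains to show that $\bar\rho\to1$ in probability, uniformly.

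The kernel $\min(u(x),u(y))$ is positive semidefinite, and rejections add a nonnegative multiplication operator. So $0\le\Pi_l\le1$ on $L^2(f)$, and $\Pi_l^2\le\Pi_l$. For $0\le G\le A$, this gives
$$\begin{aligned}\operatorname{Var}_f(\Pi_lG)&\le\operatorname{Var}_fG-\tfrac12\iint f(x)f(y)\min(u(x),u(y))\,(G(x)-G(y))^2\\&\le(1-\eta)\operatorname{Var}_fG+\eta A^2\chi(\eta).\end{aligned}$$
After $n$ kernels, the variance is at most $A^2((1-\eta)^n+\chi(\eta))$. Covariances of $G$ along the path therefore vanish uniformly with the lag, and the path average of $G$ has variance tending to $0$.

Take $G=\min(\rho,A)$. The $L^1$ truncation error is at most $\int_{\{\rho>A\}}g_j$, which is uniformly small for large $A$. This completes the proof. ∎

*Proof of Theorem VII.2.* **Upper bound.** Uniform integrability gives the law of large numbers in $L^1$ for $\log(g_j/f_j)$, uniformly in $j$. The threshold is $(1+o(1))\Gamma$. Fix $\delta>0$. By Lemma C.1, any $\lceil(1+\delta)\Gamma/\mathrm{KL}_j\rceil$ consecutive post-change steps produce an alarm with probability $1-o(1)$, uniformly in $j$. This number of steps is eventually at most $L'$. Independent repetition gives the delay bound.

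At any time, the probability that some unaffected stream crosses the threshold is at most
$$\epsilon=\frac{dL'e^{-\Gamma}}{4L'^2}=\frac{\min(\alpha,\beta)}{4L'}.$$
A union bound gives (2). Lemma A.1, with $r_0=\nu$ and window $L'$, gives (3) for large $d$.

**Lower bound.** Suppose $\mathrm{KL}_j\,\mathcal J_j[T]\le(1-\delta)^3\Gamma$ for all $j$. Put $n_j=\lceil(1-\delta)^2\Gamma/\mathrm{KL}_j\rceil$ and $n=\max_jn_j=O(\Gamma)$. For every $\nu$,
$$P_{\nu,j}(\nu<T\le\nu+n_j,\ D=j)\ge(\delta-\beta)\,P_\infty(T>\nu).$$
By the uniform law of large numbers and Doob's inequality, the maximum of the log-likelihood ratio over these $n_j$ steps is at most $((1-\delta)^2+o(1))\Gamma$ with probability $1-o(1)$, uniformly in $j$.

If $\beta\le\alpha$, change measure as in (14), with $w=1$, $k=0$ and $i=1$. Summing over $j\ne1$ gives
$$(d-1)(\delta-o(1))\le e^{(1-\delta)\Gamma}\sum_{t\le n}P_{t-1,1}(T=t,D\ne1)\le nd\,e^{-\delta\Gamma}.$$

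If $\alpha<\beta$, choose $\nu$ with $P_\infty(T>\nu)\ge\frac12$ and $P_\infty(\nu<T\le\nu+n)\le\alpha n$. Such a $\nu$ exists by (2), and $\nu=0$ works if $\alpha n\ge1$. Changing measure to $P_\infty$ and summing over $j$ gives
$$d\,(\delta/2-o(1))\le e^{(1-\delta)\Gamma}\alpha n=nd\,e^{-\delta\Gamma}.$$
Both inequalities fail for large $d$, because $ne^{-\delta\Gamma}\to0$. ∎
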